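# The Optimal Objective for a Market Maker That Does Not Know Generator Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the networked Cournot model of Bose, Cai, Low and Wierman, each node has one generator and a linear demand, and the generators move simultaneously with a market maker that re-balances power over a constrained network. We determine which objective the market maker should be given when costs are known only to be convex. The benchmark is the best equilibrium that any objective could induce if costs were known. Among all objectives that do not use costs, the best worst-case guarantee is attained by a linear combination of social welfare, residual social welfare and consumer surplus. Its weights do not depend on the network or the demands, and its equilibrium is unique. The optimal guarantee is $0.946\ldots$ for social welfare and $4\sqrt3-6\approx0.928$ for residual social welfare. Maximizing social welfare itself guarantees exactly $\sqrt3-1\approx0.732$ of benchmark welfare. For purely quadratic costs, an explicit cost-free objective attains the benchmark. For convex costs on general polyhedral networks, guaranteeing more than $123/128\approx0.961$ of benchmark welfare is NP-hard even when costs are known.

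## I. Introduction

Market power has troubled wholesale electricity markets since they were restructured. It accounts for more than half of the rise in California's wholesale expenditures between the summers of 1999 and 2000 [3]. The operator of such a market cannot order a generator to produce. It does decide where power flows, and the flows set the nodal prices to which generators respond. The operator's objective is therefore an instrument of regulation.

Bose, Cai, Low and Wierman [1] posed the choice of this objective as a design question. They compared social welfare, residual social welfare and consumer surplus, and found that the three can induce a positive, a zero and a negative flow on the same line. They also noted that the operator is unlikely to know generation costs. Which objective is best was left open.

*This paper answers that question in the worst-case sense, optimizing over every objective that does not use the costs.* We keep the game of [1], with one generator per node, linear demands and simultaneous moves. We allow arbitrary convex costs and any compact convex set of flows that contains zero.

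### A. Contributions of this paper

Our main result is that the three objectives of [1] span an optimal design. Suppose the regulator's true goal is social welfare, residual social welfare or a convex combination of the two. Measure a design against the best equilibrium attainable with full knowledge of the costs. Then a fixed linear combination of the three objectives has the best possible guarantee. No cost-free objective improves on it, even one that is nonlinear, discontinuous or tailored to the network. When the goal is social welfare, the objective

$$1.327\,W_{soc}-0.327\,W_{res}-0.097\,W_{con}\tag{1}$$

guarantees $0.9464$ of the benchmark, and no cost-free objective guarantees $0.9466$.

Our second result concerns the costs $c_kq_k^2$ assumed in [1]. For these, a single cost-free objective attains the benchmark for all values of the coefficients.

Finally, we identify three limits on designs for social welfare. A design that never runs a deficit cannot guarantee more than $\sqrt3-1$, which is exactly the guarantee of social welfare maximization. On polyhedral networks, no polynomial-time method guarantees more than $123/128$ unless P = NP, even with known costs. If a node may host arbitrarily many generators, no cost-free design has a constant guarantee.

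### B. Related literature

*Market maker design:* The closest work is by Cai, Bose and Wierman [2], who study weighted sums of consumer, producer and merchandising surplus. They observe that a welfare-minded regulator should not tell the market maker to maximize welfare, and they bound the resulting gain in an example with identical demands and no line limits. For a given market with known costs, they search for approximately optimal weights and assess them by sum-of-squares relaxations. Our optimal objectives belong to their family. What is new is that one choice of weights serves all markets in our class, and that nothing outside the family has a better guarantee.

*Networked Cournot competition:* Como et al. [4] study existence, uniqueness and congestion in a more general game with an operator. Pang et al. [5] analyze platforms whose allocations are anticipated by producers, which is a different order of play. Hajiaghayi and Mahdavi [6] study the complexity of equilibrium when firms sell directly in several markets.

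*Delegation and robust regulation:* That a principal can gain by giving its agent a different objective is a classical idea [7], [8]. Our family of regulatory goals is that of Baron and Myerson [9]. Guo and Shmaya [10] find the minimax-regret policy for a single monopolist when the regulator may choose the firm's revenue schedule. Here the payment rule is fixed, and flows are the only instrument.

*Worst-case efficiency:* Summing local inequalities against a variational inequality is a standard method for obtaining network-independent bounds in routing [11], [12]. Reductions to piecewise linear costs are familiar from Cournot games [13]. We use both ideas.

## II. Problem Formulation

### A. Notation

We write $z_+=\max\{z,0\}$, and $\mathbf 1$ for the vector of ones. The node index is dropped when only one node is involved.

### B. Network model

There are $n$ nodes. Node $k$ has inverse demand $p_k(d_k)=a_k-b_kd_k$ with $a_k,b_k>0$. Its generator produces $q_k\ge0$, the market maker delivers $r_k$, and consumption is $d_k=q_k+r_k$.

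The network is a compact convex set $P\subseteq\{r:\mathbf 1^\top r=0\}$ with $0\in P$. The DC model of [1], $P=\{r:|Hr|\le f,\ \mathbf 1^\top r=0\}$ with finite line limits, is a special case. The market maker chooses from

$$S^M(q)=\{r\in P: q+r\ge0\}.$$

### C. Generator profit

Generator $k$ has a convex nondecreasing cost $c_k:\mathbb R_+\to\mathbb R_+$ with $c_k(0)=0$, and earns

$$\pi_k^G=q_k\,p_k(q_k+r_k)-c_k(q_k).$$

A *market* is a tuple $(P,a,b,c)$ satisfying these assumptions.

### D. Market maker objectives

Write $p_k=p_k(d_k)$. The three objectives of [1] are

$$W_{con}=\sum_k\tfrac12b_kd_k^2,\qquad W_{res}=W_{con}+\sum_kp_kr_k,\qquad W_{soc}=W_{res}+\sum_k\pi^G_k .$$

The sum $\sum_kp_kr_k$ is the *merchandising surplus* [14]. For real $t$, let

$$W_t=t\,W_{soc}+(1-t)\,W_{res}.$$

The regulator's *goal* is $W_\alpha$ for a fixed $\alpha\in[0,1]$, so $\alpha$ is the weight it places on profit. We set $\beta=1-\alpha$ and $\gamma=1+2\beta$ throughout. The *objective* $\pi^M(q,r)$ handed to the market maker may be any function. Note that

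$$\frac{\partial W_t}{\partial r_k}=p_k+(1-t)b_kq_k,\qquad \frac{\partial W_{con}}{\partial r_k}=b_kd_k.\tag{2}$$

### E. Competitive model

A profile $(q,r)$ is a *Generalized Nash Equilibrium* (GNE) if each $q_k$ maximizes $\pi^G_k$ over $\mathbb R_+$ given $r$, and $r$ maximizes $\pi^M(q,\cdot)$ over $S^M(q)$.

A *design* assigns an objective to every market. It is *cost-oblivious* if the market maker's set of best responses to each $q$ does not depend on $c$. It may depend on $(P,a,b)$ in any way. Fixed linear combinations of the three objectives are cost-oblivious, because their cost terms do not involve $r$.

For a given market, let $\mathrm{OPT}_\alpha$ be the largest value of $W_\alpha$ at any GNE of any objective. A design *guarantees* $\rho$ if, in every market, a GNE exists and every GNE satisfies $W_\alpha\ge\rho\,\mathrm{OPT}_\alpha$.

## III. Existence of equilibrium

We first identify the outcomes that an objective can induce.

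Fix a node. Profit is continuous and strongly concave in $q$, so each $r\in\mathbb R$ has a unique best response $\hat q(r)$. We call $(\hat q(r),r)$ a *response*. By the first-order condition, $(q,r)$ with $q\geq0$ is a response exactly when $\mu:=p-bq$ satisfies

$$c(z)\ge c(q)+\mu(z-q)\quad\text{for all }z\ge0.\tag{3}$$

Applying (3) to two responses gives $(\Delta p-b\Delta q)\Delta q\ge0$. Hence

$$b\Delta q\text{ lies between }0\text{ and }\Delta p,\qquad b\Delta r=-\Delta p-b\Delta q.\tag{4}$$

It follows that $\hat q$ is Lipschitz and that $\hat q(r)+r$ increases with slope between $1/2$ and $1$. Let $\underline r\le0$ be its zero. Then

$$K=\{r\in P:\hat q(r)+r\ge0\}=\{r\in P:r_k\ge\underline r_k\text{ for all }k\}$$

is compact and convex, and contains $0$.

**Lemma 1.** *Let $\pi^M=\sum_kf_k(q_k,r_k)$, with each $f_k$ concave and differentiable in $r_k$, and put $\Lambda_k(r_k)=\frac{\partial f_k}{\partial r_k}(\hat q_k(r_k),r_k)$. Then $(q,r)$ is a GNE if and only if $q=\hat q(r)$, $r\in K$ and*

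$$\Lambda(r)^\top(r'-r)\le0\quad\text{for all }r'\in K.\tag{5}$$

*If each $\Lambda_k$ is continuous and strictly decreasing, there is exactly one GNE.*

*Proof.* The conditions $q=\hat q(r)$ and $r\in K$ are necessary. Assume they hold. The constraint $r'_k\ge-q_k$ is active at $r$ exactly when $r'_k\ge\underline r_k$ is, and then the two constraints coincide. So the convex sets $S^M(q)$ and $K$ agree near $r$, and (5) is the market maker's optimality condition. Under the last hypothesis, (5) says that $r$ maximizes the strictly concave function $\sum_k\int_0^{r_k}\Lambda_k$ over $K$. ∎

Every GNE of every objective has the form $(\hat q(r),r)$ with $r\in K$. Conversely, by Lemma 1 the objective $-\|r-r^0\|^2$ induces any chosen $r^0\in K$. Therefore

$$\mathrm{OPT}_\alpha=\max_{r\in K}\sum_kV_k(r_k),\qquad V_k(r_k)=\tfrac12b_kd_k^2+p_kr_k+\alpha\pi^G_k,$$

where $V_k$ is evaluated at the response to $r_k$. This is also what a fully informed regulator would obtain by committing to the flows in advance.

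Our examples use a *sink at price $\lambda$*, which is a node with $a=\lambda$, $b=\delta$ and $c(z)=\lambda z$. By (3), its responses with $d\ge0$ are the pairs $(0,r)$ with $r\ge0$, and there $V(r)=\lambda r-\delta r^2/2$.

The benchmark cannot be replaced by the welfare of a planner who dictates production. Join a node with $a_1=1$ and $c_1=0$ to a sink with $\lambda=\delta=1$ by a line of capacity $1$. The planner obtains at least $1/2$. Every GNE of every objective has $q_1\le1/b_1$, so its welfare tends to zero as $b_1\to\infty$.

## IV. Optimal regulatory objectives

### A. Convex costs

By (3), an equilibrium reveals the marginal cost of each active generator. It does not reveal how the generator would react to a change in flow. If its supply is elastic, exporting more from its node raises output and offsets market power. If it is at capacity, doing so only displaces local consumption. The optimal design balances these two risks.

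Let

$$\Phi(q,d,u)=\tfrac12d^2+(u-\beta q)d+(q-u)q.$$

Define $\epsilon_\alpha$ as the largest $\epsilon$ for which some $0\le x\le d$, $0\le u\le\frac12$ and $w\ge0$ satisfy

$$(1-2u)x-\tfrac\gamma2x^2\ \ge\ \epsilon\,\Phi(1,d,u),\qquad uw-\tfrac12w^2\ \ge\ \epsilon\,\big(\Phi(1,d,u)+\alpha w\big).\tag{6}$$

Put $\rho_\alpha=1/(1+\epsilon_\alpha)$.

**Theorem 1.** *Let the goal be $W_\alpha$, with $\alpha\in[0,1]$.*

*(a) There are constants $\theta,\eta\ge0$, depending only on $\alpha$, such that*

$$\pi^M=W_{\alpha+\theta}-\eta\,W_{con}\tag{7}$$

*has a unique GNE in every market and guarantees $\rho_\alpha$.*

*(b) No cost-oblivious design guarantees more than $\rho_\alpha$, even on 2-node networks.*

*(c) We have $10/11\le\rho_\alpha\le20/21$. For residual social welfare, $\rho_0=4\sqrt3-6$, attained by $(2-\sqrt3)W_{soc}+(\sqrt3-1)W_{res}$. For social welfare, $0.9464<\rho_1<0.9466$, and objective (1) has a unique GNE and guarantees $0.9464$.*

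The proof works one node at a time. Multiplying a node's quantities by $b$ and replacing $c$ by $b\,c(\cdot/b)$ leaves prices unchanged and multiplies all surpluses by $b$. We may thus take $b=1$ in single-node arguments.

Fix a response $(q,r)$, with price $p$ and consumption $d$, and a number $u$. Put

$$\lambda=p+\beta q-u,\qquad T(s)=V(s)-\lambda s.$$

Thus $T$ is the value of the node when its imports are charged at $\lambda$. Profit equals $q^2+R$, where $R=\mu q-c(q)\ge0$ by (3). Substitution gives

$$T(r)=\Phi(q,d,u)+\alpha R.\tag{8}$$

Let $(q+\zeta,r')$ be another response, with price $p+\xi$. Its consumption is $d-\xi$, and $r'=r-\xi-\zeta$. Profit changes by $q\xi+q\zeta+\xi\zeta-B$, where $B=c(q+\zeta)-c(q)-\mu\zeta\ge0$. Hence

$$T(r')-T(r)=-u\xi+(q-u)\zeta-\tfrac12\xi^2-\beta\xi\zeta-\alpha B.\tag{9}$$

Call a triple $(\epsilon,\theta,\eta)$ *admissible* if

$$\tfrac1{20}\le\epsilon\le\tfrac1{10},\qquad0\le\eta\le\tfrac18,\qquad0\le\theta\le\tfrac{11}{30}(1+\eta)-\beta\eta,\tag{A0}$$

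and if, for all $q,d\ge0$ and $u=\theta q+\eta d$,

$$(q-2u)x-\tfrac\gamma2x^2\le\epsilon\,\Phi(q,d,u)\quad\text{for }0\le x\le d,\tag{A1}$$

$$(u-\alpha\epsilon q)^2\le2\epsilon\,\Phi(q,d,u).\tag{A2}$$

By homogeneity and continuity, it is enough to check (A1) and (A2) at $q=1$. The next two lemmas are proved in the Appendix.

**Lemma 2.** *The maximum defining $\epsilon_\alpha$ is attained at a point with $d+w\le1$, and there is an admissible triple $(\epsilon_\alpha,\theta,\eta)$. For $\alpha=0$ we have $\rho_0=4\sqrt3-6$, and we may take $\theta=2-\sqrt3$ and $\eta=0$.*

**Lemma 3.** *Let $(\epsilon,\theta,\eta)$ be admissible and $u=\theta q+\eta d$. If both responses above have nonnegative consumption, then $T(r')\le(1+\epsilon)T(r)$.*

*Proof of Theorem 1.*

*Part (a).* Let $(\epsilon,\theta,\eta)$ be any admissible triple. By (2), objective (7) is concave in $r$, and

$$\Lambda_k=p_k+\beta b_kq_k-(\theta b_kq_k+\eta b_kd_k).$$

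Between two responses, $\Delta\Lambda_k=(1+\eta)\Delta p_k+(\beta-\theta)b_k\Delta q_k$. Since $\theta<1+\eta$, (4) shows that $\Lambda_k$ is continuous and strictly decreasing. Lemma 1 gives a unique GNE $(q^*,r^*)$.

Let $\lambda=\Lambda(r^*)$, and let $r'\in K$ attain $\mathrm{OPT}_\alpha$. Summing Lemma 3 over the nodes yields

$$\mathrm{OPT}_\alpha-\lambda^\top r'\le(1+\epsilon)\big(W_\alpha(q^*,r^*)-\lambda^\top r^*\big).$$

By (5), $\lambda^\top r'\le\lambda^\top r^*$. Since $0\in K$, also $\lambda^\top r^*\ge0$. Hence $\mathrm{OPT}_\alpha\le(1+\epsilon)W_\alpha(q^*,r^*)$. Now take the triple of Lemma 2.

*Part (b).* Let $(\epsilon,d,x,u,w)$ be the maximizer of Lemma 2, and write $\Phi=\Phi(1,d,u)$. By (10) in the Appendix, $\Phi\geq3/8$. Put $p_0=1+w$ and $\lambda=p_0+\beta-u$. Node 1 has $b_1=1$ and $a_1=p_0+d$. Node 2 is a sink at price $\lambda$, and the line has capacity $2$. On $K$ we then have $W_\alpha=T(r_1)-\delta r_1^2/2$.

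Consider three costs at node 1. The last column lists the output at a response with price $p\le a_1$.

| | cost | output |
|---|---|---|
| I | $wz$ | $(p-w)_+$ |
| II | $a_1(z-1)_+$ | $\min\{1,p_+\}$ |
| III | $wz+a_1(z-1)_+$ | $\min\{1,(p-w)_+\}$ |

Fix a cost-oblivious design. If it has no GNE under III, it guarantees nothing. Otherwise take a GNE under III, with price $p$ at node 1. We apply (8) and (9) from the response with price $p_0$, whose output is $1$ under all three costs.

*Case 1: $p\le p_0$.* The outputs under I and III agree at $p$, so the same profile is a GNE under I. Under I we have $R=B=0$, and at prices $p_0+\xi\ge w$,

$$T=\Phi+(1-2u)\xi-\tfrac\gamma2\xi^2.$$

At prices below $w$ the output is zero, and $T$ increases with the price because $w<\lambda$. Thus the GNE has $W_\alpha\le\Phi$. The response with $\xi=x$ has consumption $d-x\ge0$ and flow $r_1=d-1-2x\in[-2,0]$. By (6), $\mathrm{OPT}_\alpha\ge(1+\epsilon)\Phi-2\delta$.

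*Case 2: $p>p_0$.* The same profile is a GNE under II. Under II we have $R=w$, and at prices $p_0+\xi\in[1,a_1]$,

$$T=\Phi+\alpha w-u\xi-\tfrac12\xi^2.$$

Thus the GNE has $W_\alpha\le\Phi+\alpha w$. The response with $\xi=-w$ has consumption $d+w$ and flow $r_1=d+w-1\in[-1,0]$. By (6), $\mathrm{OPT}_\alpha\ge(1+\epsilon)(\Phi+\alpha w)-2\delta$.

Letting $\delta\to0$ proves (b).

*Part (c).* The general bounds and the case $\alpha=0$ follow from Lemma 2 and (A0). Let $\alpha=1$. The point $d=x=0.23$, $u=0.3493$, $w=0.2928$ satisfies (6) with $\epsilon=0.0565$. So $\rho_1\le1/1.0565<0.9466$.

We check that $(0.0566,\,0.327,\,0.097)$ is admissible. Condition (A0) holds. At $q=1$, both $u$ and $\Phi=0.597d^2+0.23d+0.673$ increase with $d$, so it suffices to check (A1) at $d=x$. Conditions (A1) and (A2) become

$$0.7277902\,d^2-0.332982\,d+0.0380918\ge0,$$

$$0.0581714\,d^2-0.0264216\,d+0.00306744\ge0.$$

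Both discriminants are negative. By the proof of (a), objective (1) has a unique GNE and guarantees $1/1.0566>0.9464$. By (b), $\rho_1$ is at least this large. ∎

The optimal objective overstates the regulator's concern for profit. Even a regulator who gives profit no weight does best to have the market maker weight it by $2-\sqrt3\approx0.27$. In the parametrization of [2], objective (7) puts weights $(1-\eta,\ \alpha+\theta,\ 1)$ on consumer, producer and merchandising surplus.

### B. Quadratic costs

For the costs assumed in [1], a response with positive output identifies the whole cost function. The loss in Theorem 1 can then be avoided. Let $\psi(z)=\ln z$ for $z\ge1$ and $\psi(z)=z-1$ for $z<1$.

**Theorem 2.** *Suppose generator $k$ has cost $c_kq_k^2$ with an unknown coefficient $c_k\ge0$. Let*

$$\pi^M=W_\alpha+\sum_{k:\,q_k>0}b_kq_k^2\;\psi\!\left(\frac{a_k-b_kr_k}{2b_kq_k}\right).$$

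*This objective is cost-oblivious and has a unique GNE, at which $W_\alpha=\mathrm{OPT}_\alpha$.*

*Proof.* At each node, $\hat q(r)=(a-br)_+/(2(b+c))$, and profit is $(b+c)\hat q^2$. Thus

$$V(r)=ar-\tfrac b2r^2+\big(\tfrac b2+\alpha(b+c)\big)\hat q(r)^2.$$

This function is continuously differentiable, with $V''\le-b/4$ except at one point, so it is strictly concave. Where $q=\hat q(r)>0$,

$$V'(r)=p+\beta bq-\frac{b^2q}{2(b+c)}=p+\beta bq-\frac{b^2q^2}{a-br}.$$

The objective is concave and differentiable in $r$. At such a response, the argument of $\psi$ is $(b+c)/b\ge1$, so $\Lambda(r)=V'(r)$. Where $\hat q(r)=0$, both sides equal $p$. By Lemma 1, the unique GNE is the maximizer of $\sum_kV_k$ over $K$. ∎

## V. Limits of market maker design

In this section the goal is social welfare, so $\alpha=1$.

Call a design *revenue adequate* if the merchandising surplus is nonnegative at all of its equilibria. Our goals count a deficit against the regulator, but they do not forbid one. The next theorem gives the exact cost of forbidding it.

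**Theorem 3.** *The objective $W_{soc}$ is revenue adequate and guarantees $\sqrt3-1$. No revenue adequate design guarantees more, even if it knows the costs.*

Social welfare maximization is therefore worst-case optimal among designs that never run a deficit, and objective (1) must run a deficit in some markets. The other two objectives of [1] do worse. The Appendix shows that $W_{res}$ guarantees at most $3/8$, and $W_{con}$ may have no GNE [1].

By Lemma 1, the equilibrium of (1) solves a convex program. One might hope that an informed regulator could compute much better flows. On the polyhedral networks of [2], this is impossible in the worst case unless P = NP.

**Theorem 4.** *Fix $\rho>123/128$. Given a market with piecewise linear costs and with $P$ described by linear inequalities, it is NP-hard to find $r\in K$ with $\sum_kV_k(r_k)\ge\rho\,\mathrm{OPT}_1$.*

The reduction uses general polyhedra, and we do not claim it for DC networks.

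Finally, a constant guarantee requires a bound on the number of generators at a node. Extend the model by letting $q_k$ be the total output of several Cournot generators.

**Proposition 1.** *If a node may host $2m$ generators, no cost-oblivious design guarantees more than $O(1/\sqrt m)$.*

All three results are proved in the Appendix.

## VI. Conclusion and future work

For linear demands and one generator per node, we have solved the worst-case design problem for a market maker that knows only that costs are convex. The optimal objective is a fixed reweighting of surpluses, and the hardest network is a single line. Under the quadratic costs of [1], not knowing the coefficients costs nothing.

We have not determined the optimal objective for nonlinear demands, or the exact guarantee for a fixed number of generators per node. It is also open whether drawing the objective at random before play improves on $\rho_\alpha$.

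## Appendix

### Proof of Lemma 2

Write $\Phi=\Phi(1,d,u)$ and $e=d-\beta$. For $d\ge0$ and $0\le u\le\frac12$,

$$2\Phi\ge(d-1)^2+2u(d-1)+1\ge\max\{|d-1|,\tfrac34\}.\tag{10}$$

When $w=u-\alpha\epsilon>0$, the second inequality in (6) reads $w^2\ge2\epsilon\Phi$.

*Step 1: a maximizer exists.* Take $d=x=\frac15$, $u=\frac{5-\beta}{15}$ and $w=u-\frac{\alpha}{20}=\frac{17-\beta}{60}$. Then $\Phi=\frac{113-22\beta}{150}$, the first left-hand side in (6) equals $\frac{7-2\beta}{150}\ge\Phi/20$, and $w^2\ge\frac{289-34\beta}{3600}\ge\Phi/10$. So $\epsilon=\frac1{20}$ is feasible.

Feasible points with $\epsilon\ge\frac1{20}$ satisfy $\epsilon\Phi\le\frac12$ and $w\le1$. By (10) they form a compact set, so a maximizer exists. At a maximizer, (6) and (10) give $0<u<\frac12$ and

$$\min\{2x,w\}>2\epsilon\Phi\ge\epsilon|d-1|.\tag{11}$$

*Step 2: optimality conditions.* Only the constraints (6) and $x\le d$ can be active. Let $m_1,m_2,\nu\ge0$ be their Fritz John multipliers. If $m_1=m_2=0$, stationarity in $\epsilon$ and $d$ would force all multipliers to vanish. So we may normalize $m_1+m_2=1$. Stationarity in $u$, $w$, $d$ and $x$ gives

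$$m_1(w+2x)=w-\epsilon(d-1),\qquad m_2(u-w-\alpha\epsilon)=0,$$

$$\epsilon(e+u)=\nu,\qquad m_1(1-2u-\gamma x)=\nu.$$

By (11), $0<m_1<1$, so both constraints in (6) are tight. Put $\eta=\nu/(w-\epsilon(d-1))\ge0$. We obtain

$$w=u-\alpha\epsilon,\qquad w^2=2\epsilon\Phi=2(1-2u)x-\gamma x^2,\tag{12}$$

$$\epsilon(e+u)=\eta(u-\epsilon e),\qquad u-\epsilon e=w-\epsilon(d-1)>0,\tag{13}$$

$$1-2u-\gamma x=\eta(w+2x),\qquad\eta(d-x)=0.\tag{14}$$

Combining (12) and (14),

$$w^2=(\gamma+4\eta)x^2+2\eta wx,\qquad\text{and so}\quad x\le w\le u.\tag{15}$$

If $\eta>0$, then $d=x\le u$. If $\eta=0$, then $d=\beta-u$ by (13). In both cases $d+w\le1$.

*Step 3: bounds.* By (12), $\sqrt\gamma\,w\le1-2u$. Since $\sqrt\gamma\ge1+0.7\beta$ and $u=w+\alpha\epsilon$,

$$(3+0.7\beta)\sqrt{2\epsilon\Phi}+2\alpha\epsilon\le1.\tag{16}$$

If $\epsilon\ge\frac1{10}$, then (10) gives $\sqrt{2\epsilon\Phi}>0.273$, and the left side of (16) exceeds $0.819+0.19\beta+0.2\alpha>1$. Hence $\epsilon<\frac1{10}$. From $w\le1-2u$ we then get $u\le\frac{11}{30}$.

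Suppose that $\eta>\frac18$. Then $\eta>\epsilon$, so (13) forces $e>0$. Thus $\beta<d=x\le u$, and $2\Phi\ge2-2u\ge\frac{19}{15}$. If $\epsilon\ge\frac1{15}$, then $\sqrt{2\epsilon\Phi}>0.29$, and the left side of (16) exceeds $0.87+0.2\beta+0.133\alpha>1$. Hence $\epsilon<\frac1{15}$.

Next, (15) gives $w^2\ge\frac32x^2+\frac14wx$, which implies $w>\frac43x$. So $e\le x<\frac34u$, and (13) yields

$$\eta\le\frac{7\epsilon}{4-3\epsilon}\le\frac7{57}<\frac18.$$

This contradiction shows that $\eta\le\frac18$.

*Step 4: admissibility.* Put $\theta=u-\eta d$. Then $\theta\ge0$, because $\eta d=\eta x\le u$. By (13), $e+u\ge0$, so $\theta+\beta\eta=u-\eta e\le(1+\eta)u$. This proves (A0).

For variables $D$ and $X$, let $U=\theta+\eta D$, and define the quadratics

$$E(D)=2\epsilon\Phi(1,D,U)-(U-\alpha\epsilon)^2,$$

$$F(D,X)=\epsilon\Phi(1,D,U)-(1-2U)X+\tfrac\gamma2X^2.$$

Their second derivatives are

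$$E''=2\epsilon(1+2\eta)-2\eta^2,\qquad\nabla^2F=\begin{pmatrix}\epsilon(1+2\eta)&2\eta\\2\eta&\gamma\end{pmatrix}.$$

Since $\epsilon\ge\frac1{20}$ and $0\le\eta\le\frac18$, we have $\epsilon(1+2\eta)\ge4\eta^2$. So $E$ and $F$ are convex.

By (13), the derivative of $\epsilon\Phi(1,D,U)$ with respect to $D$ at $D=d$ is $\epsilon(e+u)+\epsilon\eta(d-1)=\eta w$. With (12), this gives $E(d)=E'(d)=0$. Hence $E\ge0$, which is (A2).

Likewise $F(d,x)=0$, and (14) gives $\nabla F(d,x)=\eta(w+2x)\,(1,-1)$. Convexity and $\eta(d-x)=0$ imply

$$F(D,X)\ge\eta(w+2x)(D-X)\ge0\quad\text{for }X\le D,$$

which is (A1).

*Step 5: the case $\alpha=0$.* If $\eta>0$, then $e+u\le2u-1<0$, contradicting (13). So $\eta=0$ and $d=1-u$. Now (12), (14) and (15) give $u=w=\sqrt3\,x$ and $3x=1-2u$. Hence $\theta=u=2-\sqrt3$. Finally, $2\Phi=1-u^2$, so $\epsilon_0=u^2/(1-u^2)$ and $\rho_0=1-u^2=4\sqrt3-6$. ∎

### Proof of Lemma 3

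Write $\Phi=\Phi(q,d,u)$ and $G=T(r')-T(r)$. We have $u\ge0$, and $\Phi\ge0$ by (A2). By (8), we must show that $G\le\epsilon\Phi+\alpha\epsilon R$.

*Case 1: $\xi\ge0$.* By (4) and nonnegative consumption, $0\le\zeta\le\xi\le d$. Drop the term $-\alpha B$ from (9). What remains is affine in $\zeta$. It is at most $0$ at $\zeta=0$, and at most $\epsilon\Phi$ at $\zeta=\xi$ by (A1).

In the remaining cases $\xi=-x<0$ and $\zeta=-y$, with $0\le y\le\min\{x,q\}$. By (9),

$$G\le ux-\tfrac12x^2-(q-u)y.\tag{17}$$

*Case 2: $\xi<0$ and $u\le\frac9{11}q$.* Applying (3) at the two responses gives $c(q)\le c(q-y)+\mu y$ and $c(q-y)\le(\mu-x+y)(q-y)$. Hence $R\ge(x-y)(q-y)$. Put $\kappa=\alpha\epsilon\le\frac1{10}$ and $v=u-\kappa q$. Then

$$\begin{aligned}G-\kappa R&\le(v+\kappa y)x-\tfrac12x^2-\big((1-\kappa)q-u\big)y-\kappa y^2\\&\le\tfrac12v^2-\big((1-\kappa)q-u-\kappa v\big)y-\big(\kappa-\tfrac12\kappa^2\big)y^2,\end{aligned}$$

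where the second line maximizes over $x$. Since $u+\kappa v\le1.1u\le0.9q$, the last expression is at most $v^2/2$. By (A2), this is at most $\epsilon\Phi$.

*Case 3: $\xi<0$ and $u>\frac9{11}q$.* Here $\eta>0$, since otherwise $u=\theta q\le\frac{11}{30}q$. Substituting $d=(u-\theta q)/\eta$ and using (A0),

$$L:=d+u-\beta q=\Big(1+\frac1\eta\Big)\Big(u-\frac{\theta+\beta\eta}{1+\eta}\,q\Big)\ge9u-3.3q.$$

Because $2-\beta^2\ge2\alpha^2$,

$$2\Phi=L^2-u^2-2\alpha uq+(2-\beta^2)q^2\ge L^2-\tfrac32u^2.$$

Thus $\epsilon\Phi\ge(L^2-\frac32u^2)/40$.

- If $q\le u$, then $L\ge5.7u$ and $\epsilon\Phi\ge\frac34u^2$. By (17), $G\le\frac12u^2+(u-q)q\le\frac34u^2$.
- If $u<q<\frac{11}9u$, then $L\ge4.9u$ and $\epsilon\Phi\ge\frac12u^2$. By (17), $G\le\frac12u^2$. ∎

### Proof of Theorem 3

For $W_{soc}$ we have $\Lambda_k=p_k$. By Lemma 1 there is a unique GNE, and (5) with $r'=0$ gives $\sum_kp_kr_k\ge0$.

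Use (8) and (9) with $\alpha=1$ and $u=0$, and put $\epsilon=(\sqrt3-1)/2$. If $\xi\le0$, then $T(r')\le T(r)$. If $0<\xi\le d$, then

$$T(r')-T(r)\le q\xi-\tfrac12\xi^2\le\epsilon\big(\tfrac12\xi^2+q^2\big)\le\epsilon\,T(r),$$

where the middle inequality holds because $2\epsilon(1+\epsilon)=1$. Summing as in Theorem 1(a) gives the guarantee $1/(1+\epsilon)=\sqrt3-1$.

For the converse, join a node with $a_1=\sqrt3$, $b_1=1$ and $c_1=0$ to a sink at price $1$ by a line of capacity $2$. At a price $p\ge0$, node 1 produces $p$ and exports $2p-\sqrt3$. Taking $p=\sqrt3$ gives $\mathrm{OPT}_1\ge\sqrt3-2\delta$.

If $p>1$, the market maker buys a positive quantity at $p$ and sells it for at most $1$, which is a deficit. If $p\le1$, then (8) and (9), applied from the response with price $1$, bound welfare by $\Phi(1,\sqrt3-1,0)=3-\sqrt3$. Let $\delta\to0$. ∎

Changing $a_1$ to $1$ in this example gives the bound for $W_{res}$. At $r=0$ both nodes have $\Lambda_k=1$, so $r=0$ gives a GNE. Its welfare is $3/8$, whereas $p=1$ gives welfare $1-\delta/2$.

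### Proof of Theorem 4

We use the hardness of Label Cover [15], [16]. For every $\delta>0$ there are finite sets $\Sigma,\Sigma'$ for which the following problem is NP-hard. The input is a bipartite graph $(X,Y,\mathcal E)$ without isolated vertices, regular on the side $X$, with a map $g_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e=(i,j)$ if $g_e$ sends the label of $i$ to the label of $j$. One must distinguish instances in which some labeling satisfies all edges from those in which none satisfies more than a fraction $\delta$. Encoding labels by linear forms in independent random variables, as we do below, follows [17].

*The nodes.* A *standard node* has $a=\frac32$, $b=1$ and $c(z)=\frac14(z-1)_+$. Let $T(r)=V(r)-\frac54r$. The responses with prices $\frac32$, $\frac54$ and $1$ give

$$T(-\tfrac54)=\tfrac32,\qquad T(-\tfrac34)=\tfrac{41}{32},\qquad T(-\tfrac12)=\tfrac54.$$

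Consumption is nonnegative on $[-\frac54,0]$, and $T$ is Lipschitz there. By (9) with $u=0$, we have $T\le\frac{41}{32}$ on $[-\frac34,0]$.

Create a standard node $(i,\sigma)$ for each $i\in X$ and $\sigma\in\{1,2,3\}^\Sigma$. Let $N$ be their number. Add one sink at price $\frac54$ with slope $\delta/N$.

*The network.* Let $h(1)=-\frac54$ and $h(2)=h(3)=-\frac12$. Consider nonnegative vectors $z_i\in\mathbb R^\Sigma$ for $i\in X$ and $z_j\in\mathbb R^{\Sigma'}$ for $j\in Y$, all of the same total mass $\tau\in[0,1]$, such that

$$\sum_{\ell:\,g_e(\ell)=\ell'}z_{i\ell}=z_{j\ell'}\qquad\text{for all }e=(i,j)\text{ and }\ell'\in\Sigma'.$$

Let $P$ consist of the resulting flows $r_{i,\sigma}=\sum_\ell z_{i\ell}h(\sigma_\ell)$, with the sink absorbing the balance. This linear map is injective on the subspace defined by the equalities above, so $P$ has an inequality description computable in polynomial time. Also $0\in P$ and $K=P$. Welfare divided by $N$ lies within $\delta$ of the average of $T(r_{i,\sigma})$.

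*Satisfiable instances.* Take $z$ to be the indicator vectors of a satisfying labeling. The average of $T$ is $\frac13\cdot\frac32+\frac23\cdot\frac54=\frac43$.

*The other instances.* Take any feasible $z$ with $\tau>0$. Label each $i\in X$ by a largest coordinate of $z_i$, and label each $j\in Y$ at random according to $z_j/\tau$. Edge $(i,j)$ is satisfied with probability at least $\max_\ell z_{i\ell}$. So the average of $\max_\ell z_{i\ell}$ over $i$ is at most $\delta$. This also holds when $\tau=0$.

For uniformly random $\sigma$, the flow $r_{i,\sigma}$ has mean $-\frac34\tau$ and variance at most $\sum_\ell z_{i\ell}^2\le\max_\ell z_{i\ell}$. The average of $|r_{i,\sigma}+\frac34\tau|$ is therefore at most $\sqrt\delta$, and the average of $T$ is at most $\frac{41}{32}+O(\sqrt\delta)$.

Since $\frac{41}{32}\big/\frac43=\frac{123}{128}$, a $\rho$-approximate flow distinguishes the two cases when $\delta$ is small. ∎

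### Proof of Proposition 1

Let $m>64$. Node 1 has $a_1=\sqrt m$ and $b_1=1$, with $m$ generators of zero cost and $m$ of cost $3z$. Join it to a sink at price $1$ by a line of capacity $m\sqrt m+4m$. Take a GNE of the design, with price $p\le\sqrt m$ at node 1. The two kinds of generator produce $p_+$ and $(p-3)_+$, so

$$W_{soc}\le\tfrac m2+mp_+-2m(p-3)_+\le\tfrac72m.$$

If $p>7$, welfare is negative and the design has no positive guarantee. Otherwise let $\bar q=(p-3)_+\le4$, and add $\sqrt m\,(z-\bar q)_+$ to the cost of each expensive generator. The profile remains a GNE with the same welfare.

In the new market, at price $\sqrt m$, the cheap generators produce $\sqrt m$ each and the expensive ones produce $\bar q$. This profile is feasible, and it is a GNE of a constant objective. As $\delta\to0$, its welfare tends to $m\sqrt m-2m\bar q\ge m(\sqrt m-8)$. The guarantee is therefore at most $7/(2\sqrt m-16)$. ∎
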